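# A quantitative monotone property of sparse inverse covariance estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse inverse covariance estimation (SICE), or the graphical lasso, has a monotone property: groups of variables that are disconnected at one value of the regularization parameter stay disconnected at all larger values. We extend this property to groups that are connected. The strength of connection between a group and its complement is measured by the Lawley–Hotelling trace of the fitted model. For every $p\times p$ positive semidefinite input with positive diagonal, we prove that raising the parameter multiplies this strength by at most $p-1$. The constant is optimal when the diagonal is not penalized, and optimal within a factor of two when it is. We also prove a Loewner-order version with constant $2p$, which improves to $p-1$ if $p\le22$ or if the parameter at least triples. For entry-specific penalties the constant is $p^2/4$, which is optimal for even $p$. None of these constants depends on the conditioning, sparsity or signs of the model.

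*Keywords:* Sparse inverse covariance; Graphical lasso; Monotone property; Connection strength; Canonical correlation

## Introduction

Functional connectivity between brain regions is often modeled by a graph whose arcs are the non-zero entries of an inverse covariance matrix. SICE estimates this matrix by penalized likelihood (Yuan and Lin, 2007; Banerjee et al., 2008), and gives one graph for each value of a regularization parameter $\lambda$. Huang et al. (2010, Theorem 1) proved that the clusters, i.e., the connected components of this graph, can only split as $\lambda$ grows. They used this monotone property to rank connections by strength in a study of Alzheimer's disease.

Later work identified the clusters. Witten et al. (2011) and Mazumder and Hastie (2012) showed that they are the components of the graph joining $i$ and $j$ when the sample covariance satisfies $|S_{ij}|>\lambda$. This exact thresholding rule amounts to single-linkage clustering (Tan et al., 2015). It has been extended to several populations (Danaher et al., 2014) and to broad classes of convex estimators (Vu, 2018), and the stability of the resulting dendrogram has been studied by Devijver et al. (2024). These results describe the partition into clusters. They do not bound the fitted dependence between two parts of one cluster.

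Another line of work describes individual arcs, by giving conditions under which SICE and thresholding select the same graph (Sojoudi, 2016; Fattahi and Sojoudi, 2019). Some conditions are needed, because an arc can vanish and return as $\lambda$ grows (Huang et al., 2010).

This leaves a basic question. If two groups of regions are almost independent in the model fitted at $\lambda$, how dependent can a larger penalty make them? The monotone property gives an answer only when they are exactly independent. We show that the dependence can grow, but by a factor of at most $p-1$, where $p$ is the number of regions. The monotone property is the case of zero dependence. We also give matching examples, a matrix version of the bound, and a two-sided inequality that contains the exact thresholding rule. To our knowledge, no bound of this kind was known along the SICE path.

## Method

### SICE and a measure of connection strength

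Throughout, $p\ge2$ and $S$ is a $p\times p$ positive semidefinite matrix with positive diagonal. For $\lambda>0$, let

$$
\Theta_\lambda=\operatorname*{argmax}_{\Theta\succ0}\ \log\det\Theta-\operatorname{tr}(S\Theta)-\lambda\sum_{i\ne j}|\Theta_{ij}|-d\lambda\sum_i\Theta_{ii},\qquad W_\lambda=\Theta_\lambda^{-1}. \tag{1}
$$

Here $d\in\{0,1\}$ is fixed. Huang et al. (2010) use $d=1$, and Yuan and Lin (2007) use $d=0$. The solution exists and is unique, and it is characterized among positive definite matrices by

$$
(W_\lambda-S)_{ii}=d\lambda,\qquad |(W_\lambda-S)_{ij}|\le\lambda,\qquad (\Theta_\lambda)_{ij}(W_\lambda-S)_{ij}=\lambda|(\Theta_\lambda)_{ij}|\quad(i\ne j). \tag{2}
$$

See Banerjee et al. (2008) for $d=1$ and Ravikumar et al. (2011) for $d=0$.

**Definitions:** For a set $A$ of regions, let $\rho_1,\rho_2,\dots$ be the canonical correlations between $A$ and its complement under the covariance $W_\lambda$. The *strength of the cut* $A$ and the *connectivity matrix* are

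$$
T_\lambda(A)=\sum_k\frac{\rho_k^2}{1-\rho_k^2},\qquad L_\lambda=\Theta_\lambda\circ W_\lambda-I,
$$

where $\circ$ is the entrywise product.

The quantity $T_\lambda(A)$ is the classical Lawley–Hotelling trace. It vanishes exactly when no arc leaves $A$. The matrix $L_\lambda$ is a Laplacian on the estimated graph, with weights that may have either sign. Its positive semidefiniteness is an inequality of Fiedler (1961). We use the following standard facts, whose proof is recalled in Appendix A.

**Lemma 1:** $L_\lambda\succeq0$, and its kernel consists of the vectors that are constant on each cluster. Moreover, $T_\lambda(A)=\mathbf 1_A^\top L_\lambda\mathbf 1_A$.

### A quantitative monotone property of SICE

By Lemma 1, the monotone property says that $\ker L_\lambda\subseteq\ker L_\mu$ for $\lambda<\mu$. Our main result replaces this inclusion by inequalities (see Appendix A for the proof).

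**Theorem 1 (Quantitative monotone property of SICE):** Let $0<\lambda<\mu$ and $d\in\{0,1\}$.

(i) For every set $A$ of regions,
$$T_\mu(A)\le(p-1)\,T_\lambda(A).$$

(ii) $L_\mu\preceq 2p\,L_\lambda$.

(iii) If $p\le22$ or $\mu\ge3\lambda$, then $L_\mu\preceq(p-1)L_\lambda$.

The same method gives a quantitative form of exact thresholding (see Appendix B). We write $\|\cdot\|$ for the operator norm.

**Proposition 1:** Let $\mathcal L_\lambda$ be the graph Laplacian with weights $(|S_{ij}|-\lambda)_+^2$ for $i\ne j$. Then

$$
\|W_\lambda\|^{-2}\,\mathcal L_\lambda\preceq L_\lambda\preceq\|\Theta_\lambda\|^2\,\mathcal L_\lambda .
$$

Comparing kernels in Proposition 1 recovers the theorem of Witten et al. (2011) and Mazumder and Hastie (2012).

*Discussion:* Theorem 1 has several direct consequences.

- Only the cluster size matters. Both $\Theta_\lambda$ and $\Theta_\mu$ are block diagonal over the clusters at $\lambda$, and each block satisfies (2) for the corresponding submatrix of $S$. So $p$ may be replaced by the size of the largest cluster at $\lambda$.
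- Let $\tau_\lambda(i,j)$ be the minimum of $T_\lambda(A)$ over sets containing $i$ but not $j$. This is positive exactly when regions $i$ and $j$ are connected, and $\tau_\mu(i,j)\le(p-1)\tau_\lambda(i,j)$.
- The fitted mutual information $I_\lambda(A)=-\frac12\sum_k\log(1-\rho_k^2)$ satisfies $2I_\lambda\le T_\lambda\le e^{2I_\lambda}-1$. Hence $I_\mu(A)\le\frac{p-1}{2}\big(e^{2I_\lambda(A)}-1\big)$.

## Examples and results

### Sharpness of the constant

**Theorem 2:** Fix $p\ge2$ and $d\in\{0,1\}$.

(i) For each $\theta\in(0,1)$, the supremum of $T_\mu(A)/T_{\theta\mu}(A)$ over $S\succ0$, $\mu>0$ and sets $A$ with $T_{\theta\mu}(A)>0$ is at least
$$\frac{1+d\theta+(p-2)(1-\theta)}{1+d}.$$

(ii) There are a correlation matrix $S$, a set $A$ and $0<\lambda<\mu$ with $T_\mu(A)>\frac{p-1}{120}T_\lambda(A)$.

Letting $\theta\to0$ shows that the constant $p-1$ in Theorem 1(i) and (iii) is optimal for $d=0$, and cannot be lowered below $(p-1)/2$ for $d=1$. Part (ii) shows that standardizing the data does not remove the linear dependence on $p$.

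*Proof.* Take $A=\{1\}$. For distinct $j,k\ge2$, set $S_{11}=M$, $S_{1j}=s$, $S_{jj}=1$ and $S_{jk}=q<1$. Suppose that $0<\nu<s$ and

$$c_\nu:=\frac{(s-\nu)^2}{M+d\nu}\le q-\nu .$$

Form $W$ by subtracting $\nu$ from each off-diagonal entry of $S$ and adding $d\nu$ to the diagonal. The Schur complement of $W_{11}$ is $\alpha I+(q-\nu-c_\nu)J$, where $\alpha>0$ and $J$ is the all-ones matrix. Hence $W\succ0$, and all off-diagonal entries of $W^{-1}$ are nonpositive. By (2), $W=W_\nu$. Computing the single canonical correlation gives

$$
T_\nu(A)=\frac{(p-1)c_\nu}{1+d\nu-c_\nu+(p-2)(q-\nu-c_\nu)}. \tag{3}
$$

For (i), take $\mu<q$, $s>\mu$ and $\lambda=\theta\mu$. For large $M$, we have $S\succ0$ and (3) holds at $\lambda$ and $\mu$. Let $M\to\infty$ and then $s\to\infty$. The ratio $T_\mu(A)/T_\lambda(A)$ tends to

$$\frac{1+d\lambda+(p-2)(q-\lambda)}{1+d\mu+(p-2)(q-\mu)}.$$

Now let $\mu$ and $q$ tend to $1$.

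For (ii), take $M=1$, $s=\frac12$, $\mu=\frac14$ and $q=\frac14+\frac1{16+4d}$. Then $S\succ0$, and (3) gives

$$T_\mu(A)=\frac{p-1}{(4+d)^2-1}\ge\frac{p-1}{24}.$$

It also gives $T_\lambda(A)<4+d\le5$ for small $\lambda$. ∎

In these examples, the larger penalty removes correlation among regions $2,\dots,p$. Their covariances with region 1 then carry less redundant information, so the fitted dependence grows.

### Comparison with entry-specific penalties

The linear bound depends on using one penalty level for all arcs. Replace the penalty in (1) by $\sum_{i,j}\Lambda_{ij}|\Theta_{ij}|$, with $\Lambda$ symmetric and entrywise nonnegative, and define $L_\Lambda$ as before. The following is proved in Appendix B.

**Proposition 2:** If $\Lambda\le\Lambda'$ entrywise and both problems have solutions, then $L_{\Lambda'}\preceq\frac{p^2}{4}L_\Lambda$. For even $p$ this constant is optimal, already for the strength of a single cut.

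## Discussion

We have extended the monotone property from the existence of connections to their strength. Along the path of (1), the strength of every cut is nonincreasing up to the factor $p-1$. Theorem 2 shows that no factor independent of $p$ is possible.

*Limitations and future work:* Two constants remain undetermined. With a penalized diagonal, the best constant for cuts lies between $(p-1)/2$ and $p-1$. For the matrix inequality with $p\ge23$ and $\mu<3\lambda$, we do not know whether $2p$ can be replaced by $p-1$. All our bounds compare fitted models for a fixed input $S$, and they do not address sampling error.

## Appendix A. Proof of the quantitative monotone property

Write $\langle M,M'\rangle=\sum_{i,j}M_{ij}M'_{ij}$, $|M|_1=\sum_{i,j}|M_{ij}|$ and $[M,M']=MM'-M'M$. For $P,P'\succ0$, put

$$\|M\|_{P,P'}=\|P^{1/2}MP'^{1/2}\|_{\mathrm F},\qquad \|M\|_P=\|M\|_{P,P}.$$

The norm $\|M\|_{P,P'}$ is nondecreasing in each of $P$ and $P'$. By the Cauchy–Schwarz inequality, $|\langle M,M'\rangle|\le\|M\|_P\|M'\|_{P^{-1}}$ for real $M$.

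**Proof of Lemma 1.** Drop the subscript $\lambda$, and let $X=\operatorname{diag}(x)$ with $x\in\mathbb R^p$. The rows of $\Theta\circ W$ sum to one, and $[\Theta,X]=\Theta[X,W]\Theta$. Therefore

$$
2x^\top Lx=-\sum_{i,j}\Theta_{ij}W_{ij}(x_i-x_j)^2=\langle[\Theta,X],[X,W]\rangle=\|[X,W]\|_\Theta^2=\|[\Theta,X]\|_W^2. \tag{A-1}
$$

This is nonnegative, and it is zero exactly when $x_i=x_j$ on every arc. Also, $\mathbf 1_A^\top L\mathbf 1_A=\operatorname{tr}(\Theta_{AA}W_{AA})-|A|$. By the Schur complement formula, the eigenvalues of $\Theta_{AA}W_{AA}$ are the numbers $1/(1-\rho_k^2)$, padded with ones. ∎

The proof of Theorem 1 has five steps. The first two extract inequalities from (2). The last three prove parts (iii), (i) and (ii), in that order. We use the notation

$$
W=W_\lambda,\quad\Theta=\Theta_\lambda,\quad V=W_\mu,\quad\Omega=\Theta_\mu,\quad\Delta=W-V,
$$
$$
\delta=\mu-\lambda,\quad\sigma=\mu+\lambda,\quad\theta=\frac\lambda\mu,\quad\varepsilon=1-\theta,\quad\kappa=\frac\delta\sigma=\frac{\varepsilon}{2-\varepsilon},\quad m=p-1,\quad r=\sqrt m.
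$$

### Step One: Eigenvalue bounds

Let $\gamma_1\ge\dots\ge\gamma_p>0$ be the eigenvalues of $\Omega W$, and put

$$
G=\gamma_1+\gamma_2,\qquad D=\Big(\sum_k(\gamma_k-\theta)^2\Big)^{1/2},\qquad\omega=\delta\sum_{i\ne j}|\Omega_{ij}|.
$$

By (2), all entries of $\Delta$ have absolute value at most $\sigma$, and

$$
\Omega_{ij}\Delta_{ij}\le-\delta|\Omega_{ij}|\quad(i\ne j),\qquad\Omega_{ii}\Delta_{ii}\le0. \tag{A-2}
$$

Summing gives $\operatorname{tr}(\Omega W)\le p-\omega$. Eq. (2) also gives $\theta\operatorname{tr}(\Theta(V-S))\le\operatorname{tr}(\Theta(W-S))$. Since $\operatorname{tr}(\Theta S)\ge0$, it follows that $\theta\operatorname{tr}(\Theta V)\le p$. Thus

$$
\sum_k\gamma_k\le p-\omega,\qquad\theta\sum_k\gamma_k^{-1}\le p. \tag{A-3}
$$

Consequently $\sum_k(\gamma_k-\theta)^2/\gamma_k\le\beta:=\varepsilon p-\omega$. Each term is nonnegative and at least $\gamma_k-2\theta$. Hence $\gamma_1\le\beta+2\theta$ and $G\le\beta+4\theta$, and $D^2\le\gamma_1\beta\le(\beta+\theta)^2$. In summary,

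$$
G+\omega\le p,\qquad G\le\varepsilon p-\omega+4\theta,\qquad D\le\varepsilon p-\omega+\theta. \tag{A-4}
$$

Next let $Y$ be real and skew-symmetric. Choose $C$ with $V=CC^\top$ and $W=C\operatorname{diag}(\gamma)C^\top$. The matrix $y=C^\top YC$ is skew-symmetric, so $y_{kk}=0$. We have

$$
\|Y\|_V^2=\sum y_{kl}^2,\qquad\|Y\|_W^2=\sum\gamma_k\gamma_ly_{kl}^2,\qquad2\|Y\|_{W,V}^2=\sum(\gamma_k+\gamma_l)y_{kl}^2,
$$

and $\sum(\gamma_k-1)(\gamma_l-1)y_{kl}^2=\operatorname{tr}(\Delta Y\Delta Y^\top)\le\sigma^2|Y|_1^2$. It follows that

$$
\|Y\|_W\le\tfrac G2\|Y\|_V,\qquad2\|Y\|_{W,V}^2\le G\|Y\|_V^2, \tag{A-5}
$$
$$
\|Y\|_W^2\le2\|Y\|_{W,V}^2-\|Y\|_V^2+\sigma^2|Y|_1^2. \tag{A-6}
$$

### Step Two: A commutator inequality

For $x\in\mathbb R^p$ and $X=\operatorname{diag}(x)$, put

$$
F=[\Omega,X],\qquad E=\sum_{i,j}|\Omega_{ij}|(x_i-x_j)^2,\qquad Q_W=2x^\top L_\lambda x,\qquad Q_V=2x^\top L_\mu x=\|F\|_V^2.
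$$

Multiply (A-2) by $(x_i-x_j)^2$, sum, and use (A-1). This gives

$$
Q_V+\delta E\le\langle F,[X,W]\rangle\le\|F\|_W\sqrt{Q_W}. \tag{A-7}
$$

Since $F$ is skew-symmetric, (A-5) and (A-6) give

$$
\|F\|_W^2\le(G-1)Q_V+\sigma^2|F|_1^2. \tag{A-8}
$$

Suppose that $Q_V>0$. Then $Q_W>0$ by (A-7), and we set $R=Q_V/Q_W$. From (A-7) and (A-5),

$$
R\le G^2/4. \tag{A-9}
$$

By the Cauchy–Schwarz inequality, $|F|_1^2\le(\omega/\delta)E$. With $u=\delta E/Q_V$, Eqs. (A-7) and (A-8) therefore give

$$R(1+u)^2\le G-1+\omega u/\kappa^2.$$

If $R>1$, then $G>2$ by (A-9). Using $(1+u)^2\ge\max\{1,4u\}$ and $(1+u)^2\ge1+2u$, we obtain in that case

$$
R\le G-1+\frac{\omega}{4\kappa^2},\qquad R\le\max\Big\{G-1,\ \frac{\omega}{2\kappa^2}\Big\}. \tag{A-10}
$$

### Step Three: Proof of part (iii)

We show that if $R>m$ for some $x$, then

$$
\frac1{r+1}<\kappa<\frac12\qquad\text{and}\qquad m\ge22. \tag{A-11}
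$$

This proves (iii), because $\kappa<\frac12$ is equivalent to $\mu<3\lambda$.

Assume $R>m$. By (A-9), $G>2r$. Since $G\le p$, we have $p\ge3$. If $\kappa\ge\frac12$, then (A-10) and (A-4) give $R\le G-1+\omega\le m$. Hence $\kappa<\frac12$.

Apply the arithmetic–harmonic mean inequality to the two largest eigenvalues and, separately, to the others. By (A-3),

$$
\frac p\theta\ge\frac4G+\frac{(p-2)^2}{p-G}>\frac2r+(r+1)^2=\frac{p(r+2)}r .
$$

The strict inequality holds because the middle expression increases with $G$ on $[2,p)$. Thus $\theta<r/(r+2)$, which means $\kappa>1/(r+1)$.

Put $z=1/\kappa\in(2,r+1)$, so that $\varepsilon=2/(z+1)$. From (A-4) and $G>2r$,

$$
\omega<4-2r+\varepsilon(r^2-3)=\frac{2\,[1+(r-2)(r+1-z)]}{z+1}.
$$

Since $G-1\le m<R$, the second bound in (A-10) gives $\omega z^2>2r^2$. Also, $z^2/(z+1)<z-\frac23$. Therefore

$$
r^2<[1+(r-2)(r+1-z)]\,\big(z-\tfrac23\big).
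$$

Let $s=r+\frac13$. If $r\le2$, the right side is less than $s$. This is impossible, since $s<r^2$ for $r\ge\sqrt2$.

So $r>2$, and the right side is at most $s+(s-\frac73)s^2/4$. Using $r^2>s^2-\frac23s$, we obtain $(3s-4)(s-5)>0$. Hence $s>5$ and $m>(14/3)^2>21$. This proves (A-11).

### Step Four: Proof of part (i)

Let $x=\mathbf 1_A$, and suppose that $R>m$, so that (A-11) holds. Write $T=T_\lambda(A)>0$ and $w=\|F\|_W/\sqrt{2T}$. We bound $w$ in two ways and reach a contradiction.

Here $Q_W=2T$ and $Q_V=2RT$. Since $x$ is an indicator, $|F|_1=E$. Eq. (A-7) gives $\delta E\le2T(w-R)$. Insert this into (A-8) and use $G-1<R$ to get

$$w^2-R^2<2T(w-R)^2/\kappa^2.$$

Hence $w>R$, and

$$
\frac1T<\frac{2(w-R)}{\kappa^2(w+R)}<\frac{w-m}{\kappa^2m}. \tag{A-12}
$$

For the second bound, put $P=W^{1/2}\Omega W^{1/2}$ and $N=W^{-1/2}XW^{1/2}$. Write $N=\frac12I+H+K$, with $H$ symmetric and $K$ skew-symmetric. Since $2K=W^{-1/2}[X,W]W^{-1/2}$, and the non-zero singular values of a real skew-symmetric matrix occur in pairs,

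$$
\|K\|_{\mathrm F}^2=Q_W/4,\qquad\|K\|^2\le Q_W/8. \tag{A-13}
$$

These two relations hold for every $x$. For an indicator we also have $N^2=N$, whose symmetric part gives $H^2+K^2=\frac14I$. Thus $\|H\|\le\frac12\sqrt{1+T}$. Now

$$
W^{1/2}FW^{1/2}=PN-N^\top P=[P-\theta I,H]+(PK+KP).
$$

The first term has Frobenius norm at most $2\|H\|D$. The second has Frobenius norm at most $G\|K\|_{\mathrm F}$, because $K$ has zero diagonal in an orthonormal eigenbasis of $P$. Hence

$$w\le D\sqrt{\frac12+\frac1{2T}}+\frac G2 .$$

With $a=m-G/2>0$ and $v=w-m>0$, this bound and (A-12) give

$$
(a+v)^2<\frac{D^2}2+\frac{D^2v}{2m\kappa^2}. \tag{A-14}
$$

By (A-4), $D\le1+\varepsilon m$ and $G\le4+\varepsilon(m-3)$. The latter gives $a\ge(2-\varepsilon)(m-2)/2$. By (A-11), $\varepsilon<\frac23$, $1/\varepsilon<1+r/2$ and $m\ge22$. Therefore

$$
\frac Da\le\frac{2m+3}{2m-4}\le\frac{47}{40},\qquad\text{so}\qquad D^2\le\tfrac32a^2 .
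$$

Also, $2(m+1+r/2)^2\le3m(m-2)$ for $m\ge22$. Indeed, this holds at $m=22$, and after division by $m^2$ the left side decreases and the right side increases. Hence

$$
\frac{D^2}{\kappa^2}\le(2-\varepsilon)^2\Big(m+\frac1\varepsilon\Big)^2\le3(2-\varepsilon)m(m-2)\le6ma .
$$

Eq. (A-14) now gives $(a+v)^2<\frac34a^2+3av$, that is, $(a/2-v)^2<0$. This contradiction proves (i).

### Step Five: Proof of part (ii)

For general $x$, the identity $|F|_1=E$ fails. We compensate by splitting $F$, using the standard device of approximating a commutator with $X$ by conjugation with $e^{itX}$.

By (A-9), there is a least $R\ge0$ with $L_\mu\preceq RL_\lambda$. Suppose that $R>2p$, and choose $x$ with $Q_W=1$ and $Q_V=R$. Fix $0<t\le\pi\kappa$ and let $\eta=e^{t/\sqrt2}$. We first prove

$$
R\le\frac{\eta D}t+\eta+(1+\sqrt2\,\eta)\sqrt{GR}. \tag{A-15}
$$

*(a) Conjugation.* Write $M^{(s)}=e^{isX}Me^{-isX}$, and define $N$ and $K$ as in Step Four. The Hermitian part of $iN$ is $iK$, so (A-13) gives $\|e^{isN}\|^2\le e^{2|s|\|K\|}\le\eta$ for $|s|\le t$. Since $W^{-1/2}W^{(s)}W^{-1/2}=e^{isN}(e^{isN})^*$, we have $W^{(s)}\preceq\eta W$. Applying this also to $-s$ and conjugating gives $W\preceq\eta W^{(s)}$. Hence, for all $M$ and $|s|\le t$,

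$$
\|M^{(s)}\|_W\le\eta\|M\|_W,\qquad\|M^{(s)}\|_\Theta\le\eta\|M\|_\Theta. \tag{A-16}
$$

Define

$$
f_\lambda(s)=\sum_{i,j}(L_\lambda)_{ij}\cos(s(x_i-x_j))=\operatorname{tr}(\Theta W^{(s)})-p,
$$

and define $f_\mu$ in the same way. Then $f_\lambda(0)=f_\lambda'(0)=0$. By (A-1) and (A-16),

$$f_\lambda''(s)=\operatorname{Re}\langle[\Theta,X],[X,W]^{(s)}\rangle\le\eta\qquad(|s|\le t).$$

Apply $L_\mu\preceq RL_\lambda$ to the vectors $\cos(tx)$ and $\sin(tx)$ and add. This gives

$$
f_\mu(t)\le Rf_\lambda(t)\le R\eta t^2/2. \tag{A-17}
$$

*(b) Splitting.* Put $F_1=-\operatorname{Im}\Omega^{(t)}/t$ and $F_2=F-F_1$. Both are real and skew-symmetric, and

$$(F_2)_{ij}=\Omega_{ij}\Big(\frac{\sin(t(x_i-x_j))}t-(x_i-x_j)\Big).$$

The elementary inequality $|\xi-\sin\xi|\le\xi^2/\pi$ gives $\sigma|F_2|_1\le\sigma tE/\pi\le\delta E$.

To bound $F_1$, write

$$\operatorname{Im}\Omega^{(t)}=\operatorname{Im}(\Omega-\theta\Theta)^{(t)}+\theta\operatorname{Im}(\Theta^{(t)}-\Theta).$$

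We have $\|\Omega-\theta\Theta\|_W=D$. Integrating the derivative $i[X,\Theta]^{(s)}$ and using (A-1) and (A-16) gives $\|\Theta^{(t)}-\Theta\|_W\le\eta t$. Therefore

$$
\|F_1\|_W\le\eta D/t+\eta. \tag{A-18}
$$

Next let $B=\Omega^{(t)}-\Omega$, which is Hermitian. Since $W\preceq\eta W^{(t)}\preceq\eta GV^{(t)}$,

$$
t^2\|F_1\|_{W,V}^2\le\operatorname{tr}(WBVB)\le\eta G\operatorname{tr}(V^{(t)}BVB).
$$

The last trace equals $\operatorname{tr}(V\Omega^{(t)})+\operatorname{tr}(V^{(t)}\Omega)-2p=2f_\mu(t)$. So (A-17) gives $\|F_1\|_{W,V}\le\eta\sqrt{GR}$. By (A-5), $\sqrt2\|F\|_{W,V}\le\sqrt{GR}$. Applying (A-6) to $F_2$, we get

$$
\|F_2\|_W\le\sqrt2\|F_2\|_{W,V}+\sigma|F_2|_1\le(1+\sqrt2\,\eta)\sqrt{GR}+\delta E. \tag{A-19}
$$

Eq. (A-7) reads $R+\delta E\le\|F\|_W$. Adding (A-18) and (A-19) and cancelling $\delta E$ proves (A-15).

*(c) Choice of $t$.* Put $h=G/R$ and $b=(\varepsilon p-\omega)/R$. Since $G\le p$, we have $h<\frac12$. By (A-9), $4/R\le h^2$, and by (A-10), $\omega>4\kappa^2(1-h)R$. Also, $\varepsilon p<\kappa R/(1+\kappa)$. With (A-4), these give

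$$
h-h^2\le b<\frac\kappa{1+\kappa}-4\kappa^2(1-h). \tag{A-20}
$$

The right side is at most $1/(16(1-h))$. Thus $h(1-h)^2<\frac1{16}$, which forces $h<0.075$ and $4(1-h)>3.7$.

The tangent line at $\kappa=\frac19$ gives $\kappa/(1+\kappa)\le0.01+0.81\kappa$. Substituting in (A-20),

$$b<0.01+0.81\kappa-3.7\kappa^2<0.0544 .$$

Hence $h<0.058$ and $1/R<0.001$, and (A-4) gives $D\le bR+1<0.0554R$.

Moreover, $\kappa>h-h^2>h/2\ge R^{-1/2}$. So $\omega>3.7\kappa^2R>1$, and (A-4) gives $D<\varepsilon p<\kappa R$. Since $\gamma_1>1$, we also have $D>0$.

We may therefore take $t=\pi D/R$. Then $t<0.175$ and $\eta<1.132$. Dividing (A-15) by $R$ gives

$$
1\le\frac\eta\pi+\frac\eta R+(1+\sqrt2\,\eta)\sqrt h<0.361+0.002+0.627<1.
$$

This contradiction proves (ii), and completes the proof of Theorem 1. ∎

## Appendix B. Proofs of the propositions

**Proof of Proposition 1.** Write $W=W_\lambda$ and $\Theta=\Theta_\lambda$. Let $\tilde S_{ij}=\operatorname{sign}(S_{ij})(|S_{ij}|-\lambda)_+$, so that $\|[X,\tilde S]\|_{\mathrm F}^2=2x^\top\mathcal L_\lambda x$.

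By (2), $|W_{ij}|\ge|\tilde S_{ij}|$ for $i\ne j$. Hence $\|[X,W]\|_\Theta\ge\|W\|^{-1}\|[X,\tilde S]\|_{\mathrm F}$, and (A-1) gives the lower bound.

Eq. (2) also gives $\Theta_{ij}\tilde S_{ij}\le\Theta_{ij}S_{ij}+\lambda|\Theta_{ij}|=\Theta_{ij}W_{ij}$ for $i\ne j$. By (A-1),

$$
\|[X,W]\|_\Theta^2\le\langle[\Theta,X],[X,\tilde S]\rangle\le\|[X,W]\|_\Theta\,\|[X,\tilde S]\|_\Theta .
$$

Thus $\|[X,W]\|_\Theta\le\|\Theta\|\,\|[X,\tilde S]\|_{\mathrm F}$, which is the upper bound. ∎

**Proof of Proposition 2.** Let $W$ and $V=\Omega^{-1}$ be the fitted covariances for $\Lambda$ and $\Lambda'$. The optimality conditions give

$$\Omega_{ij}W_{ij}\le\Omega_{ij}S_{ij}+\Lambda'_{ij}|\Omega_{ij}|=\Omega_{ij}V_{ij}\quad\text{for all }i,j.$$

This is (A-2) with $\delta=0$. It yields $G\le p$ and (A-7) with $\delta=0$. Since (A-5) holds for any two positive definite matrices, (A-9) follows, and $R\le p^2/4$.

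For sharpness, let $p=2n$ and let $A$ be the first $n$ regions. Take $\Lambda=0$. Let $\Lambda'_{ij}=1$ for distinct $i,j$ in the same half, and $\Lambda'_{ij}=0$ otherwise. For $0<q<1$ and small $s>0$, put

$$
V=\begin{pmatrix}I&-sJ\\-sJ&I\end{pmatrix}^{-1},\qquad S=V+q\begin{pmatrix}J-I&0\\0&J-I\end{pmatrix}.
$$

Then $S\succ0$, and the optimality conditions show that the fitted covariances are $S$ for $\Lambda$ and $V$ for $\Lambda'$. As $s\to0$, the strengths of the cut $A$ are asymptotic to $n^2s^2/(1+(n-1)q)^2$ and $n^2s^2$, respectively. Letting $q\to1$ gives the ratio $n^2=p^2/4$. ∎
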